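\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\C{{\mathbb C}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newcommand\av[1]{\langle #1\rangle}

\title[Convergence radii for a queue in a diffusion environment]{Exact radii of convergence for the linearized $M/M/1$ queue in an Ornstein--Uhlenbeck environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fricker, Guillemin and Robert expanded in powers of $\eps$ the solution to the stationary equations of an $M/M/1$ queue with service rate $\mu(1-\eps X(t))$, where $(X(t))$ is an Ornstein--Uhlenbeck process. This rate takes negative values. We ask where the series stops converging, what stops it, and what its sum represents. We first compute its exact radius of convergence in the Hilbert space used by these authors. We then fix the mean service rate $\nu$, larger than the arrival rate, and expand in powers of the integrated covariance $c$ of the service rate. For each state probability and for the mean queue length, the radius of this second series is exactly $\nu$, whatever the load. The obstruction is a pair of complex branch points, and the sums continue analytically to all $c\geq0$. When $2c\leq\nu$, they give the stationary law of a true queue in which some services come in pairs. For finite reversible environments, the same estimates yield an expansion of the normalized mean queue length with bounds uniform in the load.
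\end{abstract}

\maketitle

\section{Introduction}

The system studied here is a single server queue with Poisson arrivals at rate $\lambda>0$ and exponential service requirements. The speed of the server is driven by a stationary Ornstein--Uhlenbeck process $(X(t))$ with generator
$$
H=\frac{\sigma^2}{2}\frac{d^2}{dx^2}-\alpha(x-m)\frac{d}{dx},\qquad \alpha>0,\quad\sigma>0,\quad m\geq0.
$$
Fricker, Guillemin and Robert~\cite{FGR} take the service rate to be $\mu(1-\eps X(t))$, truncated so as to stay positive and bounded, with $\rho=\lambda/\mu<1$. The truncation acts with a probability exponentially small in $1/\eps^2$, and they remove it in order to expand in $\eps$. The probability that the queue length $L$ equals $j$ given $X=x$ is then replaced with the solution $p_j(x)$ to the \emph{linearized system}
\begin{equation}\label{sys}
Hp_j+\lambda 1_{\{j>0\}}p_{j-1}-(\lambda+1_{\{j>0\}}M)p_j+Mp_{j+1}=0,\qquad\sum_{j\geq0}p_j=1,
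\end{equation}
where $M$ is the multiplication by $\mu(1-\eps x)$. The first order term of this solution gives the reduced service rate approximation.

Since $M$ changes sign, System~\eqref{sys} is not the balance equation of a Markov process. Stability of a queue therefore does not tell us how far the series converges, or whether its sum means anything. Our objective is to answer these two questions.

We first show (Theorem~\ref{th1}) that the radius of convergence in the Hilbert space of~\cite{FGR} is the positive root $r$ of
\begin{equation}\label{radius}
\frac{\mu\sigma^2}{2\alpha^2}\,r^2+\frac{m}{1-\sqrt\rho}\,r=1.
\end{equation}
This radius vanishes in heavy traffic only because of the mean $m$. It is thus natural to separate the reduced service rate from the integrated covariance of the rate,
$$
\nu=\mu(1-\eps m),\qquad c=\int_0^\infty\operatorname{Cov}\bigl(\mu\eps X(0),\mu\eps X(t)\bigr)\,dt=\frac{\mu^2\sigma^2\eps^2}{2\alpha^2},
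$$
and to expand in $c$ with $\nu>\lambda$ fixed. Our main result (Theorem~\ref{th2}) is that this series has radius exactly $\nu$, for each state probability and for the mean queue length. The only singularities on the circle of convergence are two branch points $\nu e^{\pm i\vartheta}$, where $\cos\vartheta=1-2\lambda/\nu$. The load determines their argument and has no effect on their modulus. There is no singularity on the positive axis.

These results take a simple form in terms of $I=1+2c/\nu$, the formal index of dispersion of the potential services. The series for the mean queue length converges if and only if $I\leq3$. If $I\leq2$, the queue length distribution given by~\eqref{sys} is exactly that of a queue with nonnegative rates, whose server is triggered by a Poisson process and by the jumps of an $M/M/\infty$ queue (Theorem~\ref{th3}).

For the values $\lambda=7$, $\mu=10$, $m=\alpha=1$, $\sigma=2$ used in~\cite{FGR}, Proposition~3 of that paper gives a solution for $\eps$ below about $0.0024$. Here $r\approx0.118$, the recentered series for the mean converges for $0\leq\eps\leq0.2$, and its continuation covers the whole range $0\leq\eps<0.3$ where $\nu>\lambda$. Equation~\eqref{radius} also corrects the sufficient condition for convergence in Proposition~7 of~\cite{FGR} (arXiv version). The explicit form of that condition does not involve $\sigma$, whereas $r\to0$ as $\sigma\to\infty$. Its proof takes the $L^2$ norm of $x^i$ to be of order $m^i$, but this norm grows faster than any exponential.

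Perturbed queues have been examined from several other angles. Antunes et al.~\cite{AFGR} compute two terms of the expansion of the mean busy period for bounded perturbations of the service rate. Altman et al.~\cite{AAN} give sufficient conditions for the analyticity of perturbed denumerable Markov chains, and Dendievel and Latouche~\cite{DL} treat fluid models. For Markov modulated queues, the Poisson equation of the environment gives estimates which are tight in heavy traffic; see Falin and Falin~\cite{FF}, Grosof et al.~\cite{GHH} and Hurtado-Lange and Grosof~\cite{HG}. These estimates identify a leading term and bound a boundary term. For finite reversible environments, Corollary~\ref{cor} below controls all orders in the amplitude, uniformly in the load. To our knowledge, neither the radii nor the singularities above have been determined before.

Several tools are borrowed. Separating the roots of an operator polynomial through its numerical range is classical, see Markus~\cite{Markus}. We also use ladder operators as in Infeld and Hull~\cite{IH}, and a Poisson representation in the spirit of Gardiner and Chaturvedi~\cite{GC}. The fact that a Gaussian intensity formally produces single points and pairs goes back to Kemp and Kemp~\cite{KK} for one variable, and to the Gauss--Poisson processes of Newman~\cite{Newman} and Milne and Westcott~\cite{MW}.

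In Section~\ref{secsys}, we rewrite System~\eqref{sys} and prove existence and uniqueness. The radius~\eqref{radius} is obtained in Section~\ref{secH}. The expansion around the reduced service rate is analyzed in Section~\ref{secR}, with one proof deferred to Appendix~\ref{app}. The queue with paired services is described in Section~\ref{secP}, and Section~\ref{secC} lists what remains open.

\section{The linearized system}\label{secsys}

\subsection{Notation and tail equations}

Let $\cH$ be the complex $L^2$ space of the stationary law of $(X(t))$. Scalar products are linear in the first argument, $\one$ is the constant function, and $\av f=\av{f,\one}$. On the orthonormal Hermite basis $(h_k)$, with $h_0=\one$, define
$$
bh_k=\sqrt{\alpha k}\,h_{k-1},\qquad b^*h_k=\sqrt{\alpha(k+1)}\,h_{k+1}.
$$
Then
$$
H=-b^*b,\qquad bb^*-b^*b=\alpha,\qquad\mu(x-m)=\kappa(b+b^*),\quad\text{where }\kappa=\frac{\mu\sigma}{\sqrt2\,\alpha}.
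$$
Thus $M=\nu-\gamma(b+b^*)$ with $\gamma=\kappa\eps$, and $c=\gamma^2$. Equations involving $b$ and $b^*$ are understood coefficient by coefficient in the basis $(h_k)$.

Let $\cP_d$ be the span of $h_0,\dots,h_d$, and let $\cH_s$ be the Hilbert space with norm $\|f\|_s=\|(1+b^*b)^{s/2}f\|$. We denote by $\cK_s$ the space of sequences $(q_j,j\geq1)$ such that $\sum_j\rho^{-j}\|q_j\|_s^2<\infty$.

The squared norm used in~\cite{FGR}, where it is written in terms of $p_j/\rho^j$, is
\begin{equation}\label{norm}
\sum_{j\geq0}\rho^{-j}\|p_j\|^2.
\end{equation}
For this norm, the left shift has norm $\sqrt\rho<1$. Passing to the tails $q_j=\sum_{i\geq j}p_i$ is therefore an isomorphism. For $\delta\geq0$ and $j\geq1$, set
$$
(T_\delta q)_j=(b^*b+\delta)q_j+\lambda(q_j-q_{j-1})+M(q_j-q_{j+1}).
$$
By taking sums and differences, System~\eqref{sys} is equivalent to $T_0q=0$ with $q_0=\one$. We shall need these operators for the more general rate
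$$
M=\mu-\eta-\gamma_1b-\gamma_2b^*,\qquad\eta,\gamma_1,\gamma_2\in\C.
$$
System~\eqref{sys} corresponds to $\eta=\mu m\eps$ and $\gamma_1=\gamma_2=\kappa\eps$.

\subsection{Existence and uniqueness}

\begin{lemma}\label{LM}
Assume that
\begin{equation}\label{cond}
\frac{|\eta|}{1-\sqrt\rho}+\frac{(|\gamma_1|+|\gamma_2|)^2}{4}<\mu+\frac{\delta}{(1+\sqrt\rho)^2}.
\end{equation}
For each $q_0\in\cH$, the equation $T_\delta q=0$ has a unique solution $(q_j,j\geq1)$ in $\cK_0$, and this solution is in $\cK_2$. The solution operator is bounded from $\cH$ to $\cK_1$ and is holomorphic in $(\eta,\gamma_1,\gamma_2)$. The same holds for the system compressed to $\cP_d$.
\end{lemma}

\begin{proof}
The operators $b$ and $b^*$ map $\cH_s$ to $\cH_{s-1}$. For $s=0,1$, a solution in $\cK_s$ thus satisfies $b^*bq\in\cK_{s-1}$, and so lies in $\cK_{s+1}$. It suffices to work in $\cK_1$.

Put $f_j=\rho^{-j/2}q_j$ for $j\geq1$. Let $S$ be the left shift on square summable sequences and $D=1-\sqrt\rho\,S$. Since $SS^*=1$, the equation reads $\mathcal Af=\lambda\rho^{-1/2}(q_0,0,0,\dots)$, where
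$$
\mathcal A=b^*b+\delta+\mu DD^*-(\eta+\gamma_1b+\gamma_2b^*)D.
$$
We have $(1-\sqrt\rho)\|f\|\leq\|D^*f\|\leq(1+\sqrt\rho)\|f\|$ and $\|Df\|\leq\|D^*f\|$. Moreover, $\av{bDf,f}=\av{bf,D^*f}$ and $\av{b^*Df,f}=\av{Df,bf}$. Hence
\begin{multline*}
\re\av{\mathcal Af,f}\geq\|bf\|^2-(|\gamma_1|+|\gamma_2|)\|bf\|\,\|D^*f\|\\
+\left(\mu+\frac{\delta}{(1+\sqrt\rho)^2}-\frac{|\eta|}{1-\sqrt\rho}\right)\|D^*f\|^2.
\end{multline*}
Under Condition~\eqref{cond}, the right hand side is a positive definite quadratic form in $(\|bf\|,\|D^*f\|)$. The Lax--Milgram lemma applies, in the whole space as well as for sequences with values in $\cP_d$. Since $\mathcal A$ is affine in the parameters, its inverse is holomorphic.
\end{proof}

Under Condition~\eqref{cond}, we write $q_1=G_\delta q_0$. By uniqueness, $q_j=G_\delta^jq_0$ for all $j$.

\subsection{Two algebraic properties}

For $t\in\C$, let $\psi_t=\sum_{k\geq0}t^kh_k/\sqrt{\alpha^kk!}$. This vector is entire in $t$ with values in each $\cH_s$, and
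\begin{equation}\label{coh}
\av{\psi_t}=1,\qquad b\psi_t=t\psi_t,\qquad b^*b\,\psi_t=\alpha t\,\partial_t\psi_t.
\end{equation}

\begin{lemma}\label{alg}
\begin{enumerate}
\item[(i)] If $\zeta\neq0$ satisfies
\begin{equation}\label{root}
\mu-\eta-\lambda/\zeta-\gamma_1\gamma_2(1-\zeta)=0
\end{equation}
and $t=\gamma_2(1-\zeta)$, then $q_j=\zeta^j\psi_t$ solves $T_0q=0$.
\item[(ii)] If $T_\alpha v=0$, then $q_j=b^*v_j-\gamma_1(v_j-v_{j+1})$, $j\geq0$, solves $T_0q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have
$$
\zeta^{-j}(T_0q)_j=(t-\gamma_2(1-\zeta))\,b^*\psi_t+(1-\zeta)(\mu-\eta-\lambda/\zeta-\gamma_1t)\psi_t=0.
$$
For (ii), write $q=Bv$. The relations $[b^*b,b^*]=\alpha b^*$ and $[M,b^*]=-\alpha\gamma_1$ give $T_0B-BT_0=\alpha B$ at each index $j\geq1$, that is, $T_0B=BT_\alpha$.
\end{proof}

\section{Radius of convergence in the Hilbert space}\label{secH}

\begin{theorem}\label{th1}
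For the norm defined by~\eqref{norm}, the Taylor series in $\eps$ of the solution to System~\eqref{sys} has radius of convergence equal to the positive root $r$ of Equation~\eqref{radius}.
\end{theorem}

\begin{proof}
With $\delta=0$, Condition~\eqref{cond} is exactly $|\eps|<r$. The radius is therefore at least $r$.

Suppose that $q(\eps)$ is holomorphic with values in $\cK_0$ for $|\eps|<r'$, where $r'>r$. It solves $T_0q=0$ throughout this disk. For real $\eps$, the left hand side of~\eqref{root} has a positive derivative in $\zeta\in(0,\infty)$ and changes sign. It thus has a unique positive zero $\zeta(\eps)$, which is real analytic, with $\zeta(0)=\rho$. Its value at $\zeta=\sqrt\rho$ is
$$
(1-\sqrt\rho)\left(\mu-\frac{\mu m\eps}{1-\sqrt\rho}-\kappa^2\eps^2\right),
$$
so that $\zeta(\eps)>\sqrt\rho$ for $\eps>r$.

Let $\psi=\psi_t$ be the real vector given by Lemma~\ref{alg}(i), and set
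$$
W_j=\lambda\av{q_j,\psi}-\zeta\av{q_{j+1},M\psi},\qquad j\geq0.
$$
We have
$$
(b^*b+\lambda+M)q_j=\lambda q_{j-1}+Mq_{j+1},\qquad(b^*b+\lambda+M)\psi=(\lambda/\zeta+\zeta M)\psi.
$$
Taking the scalar product of the first relation with $\psi$ gives $W_j=\zeta W_{j-1}$. On the other hand, $W_j=O(\rho^{j/2})$ because $q\in\cK_0$. Hence $W_0=0$ for $r<\eps<r'$. But $W_0$ is real analytic on $(-r',r')$ and equals $\lambda(1-\rho)$ at $\eps=0$, which is a contradiction.
\end{proof}

\section{Expansion around the reduced service rate}\label{secR}

System~\eqref{sys} depends on $(\mu,m,\sigma,\eps)$ only through $\nu$ and $\gamma$. To expand with $\nu>\lambda$ fixed, we may thus assume $m=0$, and we do so in this section and the next. Then $M=\mu-\gamma(b+b^*)$, and Lemma~\ref{LM} defines $q$ for $|\gamma|<\sqrt\mu$. For $m>0$, one replaces $\mu$ with $\nu$ and $\rho$ with $\lambda/\nu$ in all statements. By uniqueness, the resulting solution agrees with that of Theorem~\ref{th1} for $0\leq\eps<r$.

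Divergence in a weighted norm does not imply divergence for a given performance measure, so we now consider scalar quantities. We call \emph{observable} a sum
$$
f=\sum_{j\geq1}w_j\av{q_j},
$$
where either $(w_j)$ is nonzero with finite support, or $w_j=u^j$ for some $0<u\leq1$. Up to affine transformations, observables include the values which System~\eqref{sys} assigns to $\P(L=j)$, $j\geq0$, and to $\E(u^L)$, $0\leq u<1$. They also include the mean $\ell=\sum_{j\geq1}\av{q_j}$. Define the cross
$$
\cC=\left\{\gamma\in\C:\ |\re\gamma|<\sqrt{\mu-\lambda}\ \text{ or }\ |\im\gamma|<\sqrt\lambda\right\}.
$$
It contains the closed disk $|\gamma|\leq\sqrt\mu$ except for its own four corners, whose squares are
$$
c_\pm=\mu e^{\pm i\vartheta},\qquad\vartheta=\arccos(1-2\rho)\in(0,\pi).
$$

\begin{theorem}\label{th2}
Let $0<\rho<1$ and $\alpha>0$. Every observable $f$ is a function of $c=\gamma^2$, and the following properties hold.
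\begin{enumerate}
\item[(a)] As a function of $\gamma$, $f$ extends holomorphically to $\cC$.
\item[(b)] Near $c_\pm$, $f$ has a convergent expansion in integer powers of $(1-c/c_\pm)^{1/2}$, in which some odd power has a nonzero coefficient. In particular, the Taylor series of $f$ in $c$ has radius exactly $\mu$.
\item[(c)] Write $\ell=\sum_n\ell_nc^n$. Then $(1-\rho)|\ell_n|\leq2\sqrt{en}\,\mu^{-n}$ for $n\geq1$. Moreover, there are an integer $k\geq0$ and real constants $K>0$ and $\varphi$, depending on the parameters, such that
$$
\ell_n=\mu^{-n}n^{-k-3/2}\bigl(K\cos(n\vartheta+\varphi)+O(1/n)\bigr).
$$
The series for $\ell$ converges if and only if $|c|\leq\mu$.
\end{enumerate}
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item We bound finite dimensional systems on $\cC$, independently of the dimension.
\item We continue $f$ meromorphically to a two-sheeted cover of a disk of radius larger than $\mu$.
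\item We show that $f$ differs on the two sheets, by returning to $c=0$ on the second one.
\end{enumerate}

\subsection{Estimates in finite dimension}

Consider a finite dimensional Hilbert space with a unit vector $\one$. Let $A\geq0$ and $Y$ be selfadjoint operators such that $\ker A=\C\one$ and
\begin{equation}\label{form}
|\av{Yv,v}|\leq2\|A^{1/2}v\|\,\|v\|\quad\text{for all }v.
\end{equation}
The compressions of $b^*b$ and $b+b^*$ to $\cP_d$ have these properties. The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{cross}
For $\gamma\in\cC$, the system
\begin{equation}\label{finite}
Aq_j+\lambda(q_j-q_{j-1})+(\mu-\gamma Y)(q_j-q_{j+1})=0\quad(j\geq1),\qquad q_0=\one,
\end{equation}
has a solution which is holomorphic in $\gamma$ and decays geometrically in $j$, locally uniformly in $\gamma$. For small $\gamma$, it satisfies $\sum\rho^{-j}\|q_j\|^2<\infty$.

Let $0<\theta<1$ and $\Lambda=\lambda+|\gamma|^2/(1-\theta)$. If $|\re\gamma|\leq\theta\sqrt{\mu-\lambda}$ or $|\im\gamma|\leq\theta\sqrt\lambda$, then, with $\ell=\sum_{j\geq1}\av{q_j}$,
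\begin{equation}\label{bounds}
\|q_j\|^2\leq\frac{2\Lambda}{(1-\theta)(\mu-\lambda)}\quad(j\geq1),\qquad|(\mu-\lambda)\ell-\lambda|\leq|\gamma|\sqrt\Lambda.
\end{equation}
\end{proposition}

On the circle $|\gamma|=\theta\sqrt\mu$, one of the two conditions holds and $\Lambda\leq\mu/(1-\theta)$. Hence $|(1-\rho)\ell-\rho|\leq\theta/\sqrt{1-\theta}$ there. Cauchy's inequality with $\theta=1-1/(2k)$ shows that the coefficient of $\gamma^k$ satisfies
\begin{equation}\label{cauchy}
(1-\rho)\,\bigl|[\gamma^k]\ell\bigr|\leq\sqrt{2ek}\,\mu^{-k/2},\qquad k\geq1.
\end{equation}

\subsection{Continuation to a second sheet}

We first make $c$ the parameter. For $|\gamma|<\sqrt\mu$, the contraction $Z$ defined by $Zh_k=(\gamma/\sqrt\mu)^kh_k$ commutes with $b^*b$, fixes $\one$, preserves $\av{\cdot}$, and satisfies
$$
Z\gamma(b+b^*)=\bigl(\sqrt\mu\,b+c\,b^*/\sqrt\mu\bigr)Z.
$$
Observables can thus be computed with the parameters
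$$
\eta=0,\qquad\gamma_1=\sqrt\mu,\qquad\gamma_2=c/\sqrt\mu,
$$
which we use in this subsection and the next. By Lemma~\ref{LM}, the sum $f(c)=\sum w_j\av{G_0^j\one}$ is holomorphic for $|c|<\mu$. The same lemma shows that the solution operator for $\delta=\alpha$ is holomorphic in a \emph{larger} disk $|c|<R$, with $R>\mu$.

Equation~\eqref{root} now reads
$$
c=c(\zeta)=\frac{\mu\zeta-\lambda}{\zeta(1-\zeta)}.
$$
This map of the Riemann sphere has degree two. Its critical values are the zeros of $(\mu-c)^2+4\lambda c$, namely $c_\pm$. The set $\Omega=\{\zeta:|c(\zeta)|<R\}$ is connected, because a component containing a critical point already covers the disk twice. Let $\iota$ be the involution of $\Omega$ which exchanges the two preimages of a point. It exchanges $\rho$ and $\infty$, the preimages of $0$. The parameter of Lemma~\ref{alg}(i) is
$$
t(\zeta)=(\mu-\lambda/\zeta)/\sqrt\mu.
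$$
It is holomorphic on $\Omega$, with $t(\rho)=0$ and $t(\infty)=\sqrt\mu$. Finally, let $w(\zeta)$ be the rational function which continues $\sum_{j\geq1}w_j\zeta^j$.

\begin{proposition}\label{mero}
There are meromorphic functions $a$ and $\Psi$ on $\Omega$, with $a(\rho)=1$, such that on $\{|c(\zeta)|<\mu\}$
\begin{equation}\label{key}
\Psi(\zeta)-f(c(\zeta))=a(\zeta)\Bigl(w(\zeta)-\sum_{j\geq1}w_j\av{G_0^j\psi_{t(\zeta)}}\Bigr).
\end{equation}
In a neighborhood of $\rho$, we have $\Psi(\zeta)=f(c(\zeta))$.
\end{proposition}

\begin{proof}
Let $\cB=b^*-\sqrt\mu\,(1-G_\alpha)$, evaluated at $c=c(\zeta)$, and define
$$
\mathcal M(\zeta):\C\times\cH_1\to\cH,\qquad\mathcal M(\zeta)(a,v)=a\psi_{t(\zeta)}+\cB v.
$$
The map $(a,v)\mapsto a\one+b^*v$ is an isomorphism, and the embedding of $\cH_1$ in $\cH$ is compact. Hence $\mathcal M$ is a holomorphic family of compact perturbations of an isomorphism.

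At $\zeta=\rho$, we have $\gamma_2=0$, so that $M$ preserves $\cP_d$. The solution to the compressed system then solves the full system, and $G_\alpha$ preserves $\cP_d$. Thus $\cB$ raises the degree of a polynomial by exactly one. Since $\psi_0=\one$, the range of $\mathcal M(\rho)$ contains all polynomials. This range is closed and the index is zero, so $\mathcal M(\rho)$ is invertible.

By the analytic Fredholm theorem~\cite[Theorem~VI.14]{RS}, such a family on a connected domain has a meromorphic inverse as soon as it is invertible at one point. Set $(a(\zeta),v(\zeta))=\mathcal M(\zeta)^{-1}\one$, which equals $(1,0)$ at $\rho$, and
$$
\Psi(\zeta)=a(\zeta)w(\zeta)+\sum_{j\geq1}w_j\av{\cB G_\alpha^jv(\zeta)}.
$$
By Lemma~\ref{LM}, the sequence $(\cB G_\alpha^jv,j\geq1)$ is meromorphic with values in $\cK_0$. Hence $\Psi$ is meromorphic on $\Omega$.

By Lemma~\ref{alg}(ii), the sequence $(\cB G_\alpha^jv,j\geq0)$ solves $T_0q=0$. For $|c|<\mu$, uniqueness gives
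$$
\cB G_\alpha^jv=G_0^j\cB v=G_0^j(\one-a\psi_{t(\zeta)}),
$$
and Equation~\eqref{key} follows. Near $\rho$ we have $|\zeta|<\sqrt\rho$, so that $G_0^j\psi_{t(\zeta)}=\zeta^j\psi_{t(\zeta)}$ by Lemma~\ref{alg}(i). The right hand side of~\eqref{key} then vanishes.
\end{proof}

\subsection{Comparison of the two sheets}

At $\zeta=\infty$, the sum in~\eqref{key} can be expressed by means of a queue with nonnegative rates. This fixes its sign.

\begin{lemma}\label{pos}
For $c=0$, we have $\av{G_0^j\psi_{\sqrt\mu}}\geq0$ for all $j\geq1$.
\end{lemma}

\begin{proof}
Consider a queue started with one customer, with arrival rate $\lambda$ and service rate $\mu_s=\mu(1-e^{-\alpha s})$ at time $s$. Let $\beta_j(s)$ be the probability that it has not yet emptied at time $s$ and contains $j$ customers. Then $\beta_0=0$ and
$$
\beta_j'=\lambda\beta_{j-1}-(\lambda+\mu_s)\beta_j+\mu_s\beta_{j+1},\qquad j\geq1.
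$$
With $D$ as in the proof of Lemma~\ref{LM}, the sequence $g_j=\rho^{-j/2}\beta_j$ satisfies $g'=-\mu DD^*g+\mu e^{-\alpha s}Dg$. By Gronwall's lemma, $\|g(s)\|=O(e^{-\mu(1-\sqrt\rho)^2s})$.

Put $\phi(s)=\psi_{\sqrt\mu e^{-\alpha s}}$. Since $M=\mu-\sqrt\mu\,b$, Relations~\eqref{coh} give $M\phi(s)=\mu_s\phi(s)$ and $b^*b\,\phi=-\phi'$. The sequence
$$
q_j=\lambda\int_0^\infty\beta_j(s)\phi(s)\,ds,\qquad j\geq1,
$$
is in $\cK_2$, and an integration by parts yields
$$
b^*bq_j=\lambda1_{\{j=1\}}\psi_{\sqrt\mu}+\lambda\int_0^\infty\beta_j'(s)\phi(s)\,ds.
$$
In view of the equation for $\beta_j$, this is $T_0q=0$ with $q_0=\psi_{\sqrt\mu}$. It follows that $\av{G_0^j\psi_{\sqrt\mu}}=\lambda\int_0^\infty\beta_j(s)\,ds\geq0$.
\end{proof}

\begin{proposition}\label{sheets}
The functions $\Psi$ and $\Psi\circ\iota$ are not identical.
\end{proposition}

\begin{proof}
For $\zeta$ near $\infty$, the point $\iota(\zeta)$ is near $\rho$. The left hand side of~\eqref{key} is then $\Psi(\zeta)-\Psi(\iota(\zeta))$. Since $\Omega$ is connected and $a(\rho)=1$, the function $a$ does not vanish identically near $\infty$. It remains to examine the second factor, in which the sum over $j$ is holomorphic at $\infty$.

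If $(w_j)$ has finite support, then $w$ is a nonconstant polynomial and this factor tends to infinity. If $w_j=u^j$, then $w(\zeta)=u\zeta/(1-u\zeta)$ tends to $-1$. By Lemma~\ref{pos}, the factor then has a limit at most equal to $-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

(a) We return to the parameters $\gamma_1=\gamma_2=\gamma$. Let $f^{[d]}$ be the observable of the system compressed to $\cP_d$. By Proposition~\ref{cross}, it is holomorphic on $\cC$ and locally bounded, uniformly in $d$. Here we use the first bound in~\eqref{bounds} when $(w_j)$ is summable, and the second one when $f=\ell$.

For small $\gamma$, the solution in Proposition~\ref{cross} is the one given by Lemma~\ref{LM}. The Taylor coefficients $q^{(i)}$ in $\gamma$ are determined by $q_j^{(0)}=\rho^j\one$ and
$$
\bigl(T_0|_{\gamma=0}\,q^{(i+1)}\bigr)_j=(b+b^*)\bigl(q_j^{(i)}-q_{j+1}^{(i)}\bigr),\qquad q_0^{(i+1)}=0.
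$$
By induction, $q^{(i)}$ takes values in $\cP_i$. Thus $f^{[d]}$ and $f$ have the same coefficients up to order $d$. By Montel's theorem, a subsequence of $(f^{[d]})$ converges on $\cC$ to a holomorphic function, which extends $f$. The bounds on $\ell$ in~\eqref{bounds} and~\eqref{cauchy} pass to the limit.

(b) The disk $|c|<\mu$ contains no critical value. The inverse branch $\zeta(c)$ with $\zeta(0)=\rho$ is therefore holomorphic on it, and $f(c)=\Psi(\zeta(c))$ there by Proposition~\ref{mero}. As $c\to c_\pm$, $\zeta(c)$ tends to a critical point. At this point, $\tau=(1-c/c_\pm)^{1/2}$ is a local coordinate in which $\iota$ is $\tau\mapsto-\tau$. The Laurent series of $\Psi$ in $\tau$ is the required expansion. If it were even, then $\Psi=\Psi\circ\iota$ would hold on the connected set $\Omega$, contrary to Proposition~\ref{sheets}.

(c) The bound on $\ell_n$ is Inequality~\eqref{cauchy} with $k=2n$. In the strip $|\re\gamma|<\sqrt{\mu-\lambda}$, Inequality~\eqref{strip} of the Appendix gives $|(\mu-\lambda)\ell-\lambda|\leq|\gamma|\sqrt\lambda$, and this also passes to the limit in $d$. So $\ell$ stays bounded along the radius leading to $c_\pm$, and its expansion there has no negative power. Consequently,
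$$
\ell(c)=g_\pm(c)+(1-c/c_\pm)^{k+1/2}\,\tilde g_\pm(c),
$$
where $k\geq0$, the functions $g_\pm$ and $\tilde g_\pm$ are holomorphic near $c_\pm$, and $\tilde g_\pm(c_\pm)\neq0$. The two expansions are conjugate, since the $\ell_n$ are real. By (a), there is no other singularity on $|c|=\mu$.

Singularity analysis~\cite[Theorem~VI.5]{FS} then gives $\ell_n$ as the sum of the two terms
$$
\frac{\tilde g_\pm(c_\pm)}{\Gamma(-k-1/2)}\,c_\pm^{-n}\,n^{-k-3/2}\,(1+O(1/n)).
$$
This is the stated estimate. It implies absolute convergence for $|c|=\mu$, and (b) gives divergence for $|c|>\mu$.\qed

\subsection{Finite reversible environments}

Proposition~\ref{cross} also applies to ordinary Markov modulated queues.

\begin{corollary}\label{cor}
Let the environment be a finite, irreducible, reversible Markov process with spectral gap $\alpha$. Let the service rate be $\mu(1-\eps\xi)$, where $\xi$ is a real function of the environment with mean zero and $|\xi|\leq1$. For every $0<\rho<1$ and every real $\eps$ with $|\eps|<\min(1,\sqrt{\alpha/\mu})$, the stationary queue length satisfies
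$$
(1-\rho)\E(L)=\rho+\sum_{k\geq1}d_k\eps^k,\qquad|d_k|\leq\sqrt{2ek}\,(\mu/\alpha)^{k/2}.
$$
\end{corollary}

\begin{proof}
Let $-A$ be the generator, acting in the $L^2$ space of the stationary law. For a unit vector $v$, the difference of the orthogonal projections on $v$ and on $\one$ has trace norm $2\|v-\av v\one\|$. Since $\av\xi=0$,
$$
|\av{\xi v,v}|\leq2\|v-\av v\one\|\leq2\|A^{1/2}v\|/\sqrt\alpha.
$$
(See Guillin et al.~\cite{GLWY} for inequalities of this type.) Condition~\eqref{form} thus holds with $Y=\sqrt\alpha\,\xi$, and we take $\gamma=\mu\eps/\sqrt\alpha$. By reversibility, the conditional tails of $L$ solve System~\eqref{finite}. The rates are positive, so by the maximum principle this system has only one solution tending to zero. The result follows from Inequality~\eqref{cauchy}.
\end{proof}

\section{A queue with paired services}\label{secP}

Let $0<2c\leq\mu$, and let $(N(t))$ be a stationary $M/M/\infty$ queue with arrival rate $c$ and individual service rate $\alpha$. Call \emph{service epochs} all the jump times of $(N(t))$, together with the points of an independent Poisson process with rate $\mu-2c$. The epochs have total rate $\mu$, and those due to $(N(t))$ come in pairs separated by exponential delays. Consider a queue with independent Poisson arrivals at rate $\lambda$, in which one customer, if there is any, leaves at each service epoch. Let $\widetilde L$ be its stationary length.

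\begin{theorem}\label{th3}
If $\gamma$ is real and $0<2\gamma^2=2c\leq\mu$, then the solution to the linearized system satisfies $\av{p_j}=\P(\widetilde L=j)$ for all $j\geq0$.
\end{theorem}

\begin{proof}
Let $\pi$ be the Poisson law with mean $c/\alpha$. In $L^2(\pi)$, the operators
$$
bv(n)=\sqrt c\,(v(n+1)-v(n)),\qquad b^*v(n)=\frac{\alpha n}{\sqrt c}\,v(n-1)-\sqrt c\,v(n)
$$
are adjoint on polynomials, and satisfy $b\one=0$ and $bb^*-b^*b=\alpha$. The Charlier polynomials $(b^*)^k\one/\sqrt{\alpha^kk!}$ form an orthonormal basis on which they act as in Section~\ref{secsys}. We identify $\cH$ with $L^2(\pi)$ through this basis, which preserves $\av\cdot$.

Since observables are even, we may take $\gamma=-\sqrt c$. Then
$$
Mv(n)=(\mu-2c)v(n)+cv(n+1)+\alpha nv(n-1).
$$
As $q\in\cK_2$ and point evaluations are continuous on $L^2(\pi)$, the equation $T_0q=0$ holds pointwise. For $j\geq1$, it reads
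\begin{multline*}
\lambda(q_{j-1}(n)-q_j(n))+(\mu-2c)(q_{j+1}(n)-q_j(n))\\
+c(q_{j+1}(n+1)-q_j(n))+\alpha n(q_{j+1}(n-1)-q_j(n))=0.
\end{multline*}
Let $V(t)$ be the number of arrivals minus the number of service epochs in $(0,t]$. Put $J(t)=j-V(t)$ and let $\tau$ be the hitting time of $0$ by $(J(t))$. The above equation says that $q_{J(t)}(N(t))$, stopped at $\tau$, is a local martingale.

We have $|q_i(n)|\leq\rho^{i/2}g(n)$, where $g=(\sum_{i\geq0}\rho^{-i}|q_i|^2)^{1/2}\in L^2(\pi)$. The jump rates multiplied by the jump sizes are thus bounded by a multiple of
$$
(1+n)g(n)+cg(n+1)+\alpha ng(n-1).
$$
This function is $\pi$-integrable, by detailed balance and the Cauchy--Schwarz inequality. Since $(N(t))$ is stationary, the local martingale is a martingale, and
$$
|\av{q_j}-\P(\tau\leq t)|\leq\|g\|\;\E\bigl(\rho^{J(t)}1_{\{\tau>t\}}\bigr)^{1/2}.
$$
Because $\lambda<\mu$, $J(t)\to\infty$ almost surely. Hence $\av{q_j}=\P(\sup_{t\geq0}V(t)\geq j)$. Finally, $(N(t))$ is reversible, so the joint law of arrivals and service epochs is invariant under time reversal. By Loynes' formula, this supremum has the law of $\widetilde L$.
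\end{proof}

The condition $2c\leq\mu$ cannot be relaxed at the level of the service epochs. The formal generating function of their number in $(0,t]$ is $\exp(\mu t(z-1)+v_t(z-1)^2/2)$, where $v_t\sim2ct$ is the variance of the integrated rate. Its coefficient of $z$ has the sign of $\mu t-v_t$, which is eventually negative if $2c>\mu$.

\section{Concluding remarks}\label{secC}

Theorems~\ref{th1}--\ref{th3} concern the linearized system, and not the truncated queue from which it is derived. They show that, once the mean of the environment is absorbed in the reduced service rate, the range of convergence does not depend on the load. Beyond this range, the series diverges because two roots of Equation~\eqref{root} meet at complex values of the amplitude, while the observables remain analytic for real amplitudes.

Three points are left open. For the expansion in $\eps$ with $m>0$, Theorem~\ref{th1} is exact in norm, but gives only a lower bound on the radius of an individual observable. We have not determined the integer $k$ of Theorem~\ref{th2}(c), which we expect to be $0$ for generic parameters. Finally, we do not know whether the numbers $\av{p_j}$ remain nonnegative when $2c>\nu$.

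\appendix

\section{Proof of Proposition~\ref{cross}}\label{app}

Write $\gamma=\gamma'+i\gamma''$, $\Delta=\mu-\lambda$ and $C=A+\Delta-\gamma Y$. Condition~\eqref{form} gives $\av{Y\one}=0$, and hence $\av{C\one}=\Delta$.

\subsection*{A differential equation}

Let $F$ be an exponentially decaying solution on $[0,\infty)$ to
\begin{equation}\label{ode}
\lambda F''+CF'-AF=0,
\end{equation}
and set
$$
q_0=F(0),\qquad q_j=\int_0^\infty F(t)\,e^{-t}\frac{t^{j-1}}{(j-1)!}\,dt,\quad j\geq1.
$$
Integration by parts shows that the $j$th transform of $F'$ is $q_j-q_{j-1}$ for $j\geq1$. The $(j+1)$th transform of Equation~\eqref{ode} is therefore
$$
\lambda(q_{j+1}-2q_j+q_{j-1})+C(q_{j+1}-q_j)-Aq_{j+1}=0,
$$
which is the recursion in~\eqref{finite}. The function $U(t)=\int_t^\infty F$ satisfies $\sum_{j\geq1}q_j=U(0)$ and
\begin{equation}\label{ode1}
\lambda F'+CF+AU=0.
\end{equation}

\subsection*{Two energy inequalities}

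Assume that $F(0)=\chi\one$, with $\chi\in\{0,1\}$. Set
$$
I_0^2=\int_0^\infty\|F\|^2,\quad I_1^2=\int_0^\infty\|F'\|^2,\quad P^2=\int_0^\infty\|A^{1/2}F\|^2,\quad Q=\|A^{1/2}U(0)\|.
$$
Take the scalar product of~\eqref{ode1} with $F=-U'$, integrate, and keep the real part. With Condition~\eqref{form}, this gives
\begin{equation}\label{E1}
\tfrac12Q^2+P^2+\Delta I_0^2\leq\tfrac12\lambda\chi+2|\gamma'|PI_0.
\end{equation}

Next, Equation~\eqref{ode1} at $t=0$ gives $\lambda\av{F'(0)}=-\chi\Delta$. Taking the scalar product of~\eqref{ode} with $F$ and integrating, we obtain
$$
\lambda I_1^2+P^2=\chi\Delta+\int_0^\infty\av{CF',F}.
$$
The selfadjoint part $A+\Delta-\gamma'Y$ of $C$ contributes $-\chi\Delta/2$ to the real part of the integral. To bound the remaining part, extend $F$ by $\chi e^{\omega t}\one$ for $t<0$, with $\omega>0$. This changes neither $P$ nor $\int\av{YF',F}$, and adds $\chi\omega/2$ to $I_1^2$. Plancherel's identity and Condition~\eqref{form} yield
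$$
\Bigl|\int\av{YF',F}\Bigr|\leq\int|\tau|\,|\av{Y\hat F(\tau),\hat F(\tau)}|\,d\tau\leq2P\,(I_1^2+\chi\omega/2)^{1/2}.
$$
Letting $\omega\to0$ and using $2PI_1\leq(\lambda I_1^2+P^2)/\sqrt\lambda$, we get
\begin{equation}\label{E2}
\bigl(1-|\gamma''|/\sqrt\lambda\bigr)(\lambda I_1^2+P^2)\leq\tfrac12\chi\Delta.
\end{equation}

If $\chi=0$, then~\eqref{E1} forces $F=0$ when $|\gamma'|<\sqrt\Delta$, and~\eqref{E2} does so when $|\gamma''|<\sqrt\lambda$. For $\gamma\in\cC$, a decaying solution is thus determined by $F(0)$.

\subsection*{Existence}

Decaying solutions correspond to the zeros with positive real part of $\det(\lambda s^2-sC-A)$. Since $\ker A=\C\one$ and $\av{C\one}\neq0$, the point $s=0$ is a simple zero for every $\gamma$.

Suppose that $s=i\tau$ is a zero, with $\tau$ real and nonzero, and let $v$ be a unit null vector. Put $p=\|A^{1/2}v\|$ and $y=\av{Yv,v}$, so that $|y|\leq2p$. The real and imaginary parts of $\av{(\lambda s^2-sC-A)v,v}=0$ give
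$$
\lambda\tau^2+p^2=-\tau\gamma''y,\qquad p^2+\Delta=\gamma'y.
$$
The first equation implies $|\gamma''|\geq\sqrt\lambda$ and the second one $|\gamma'|\geq\sqrt\Delta$. Hence $\gamma\notin\cC$.

The number of zeros with positive real part is therefore constant on the connected set $\cC$. At $\gamma=0$, each eigenvalue $a$ of $A$ contributes exactly one such zero, the positive root of $\lambda s^2-(a+\Delta)s-a$. So the space of decaying solutions has the dimension of the underlying space, and the injective map $F\mapsto F(0)$ is bijective.

This space of solutions is the range of a spectral projection of the companion matrix, which is holomorphic in $\gamma$. The solution with $F(0)=\one$ is thus holomorphic on $\cC$ and decays exponentially, locally uniformly. The same properties follow for $(q_j)$.

The transform of $e^{-st}$ is $(1+s)^{-j}$. At $\gamma=0$, the positive zeros are at least $\Delta/\lambda$, so that $1+s\geq1/\rho$. For small $\gamma$, they still satisfy $|1+s|>\rho^{-1/2}$, and then $\sum\rho^{-j}\|q_j\|^2<\infty$.

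\subsection*{Bounds}

Let $\chi=1$. By Jensen's inequality, $\|q_j\|\leq I_0$ for $j\geq1$. Applying~\eqref{form} to $\one+zv$ and letting $z\to0$ in $\C$ gives $|\av{Yv}|\leq\|A^{1/2}v\|$. The integral of the scalar product of~\eqref{ode1} with $\one$ is $\Delta\ell-\lambda=\gamma\av{YU(0)}$. Therefore
$$
|\Delta\ell-\lambda|\leq|\gamma|\,Q.
$$

If $|\gamma'|\leq\theta\sqrt\Delta$, Inequality~\eqref{E1} gives $Q^2+2(1-\theta^2)\Delta I_0^2\leq\lambda$. This proves~\eqref{bounds} in this case, and also
\begin{equation}\label{strip}
|\Delta\ell-\lambda|\leq|\gamma|\sqrt\lambda\qquad\text{for }|\gamma'|<\sqrt\Delta.
\end{equation}

If $|\gamma''|\leq\theta\sqrt\lambda$, Inequality~\eqref{E2} gives $P^2\leq\Delta/(2(1-\theta))$. In~\eqref{E1}, bound $2|\gamma'|PI_0$ first by $\Delta I_0^2+|\gamma|^2P^2/\Delta$, and then by $\Delta I_0^2/2+2|\gamma|^2P^2/\Delta$. We obtain $Q^2\leq\Lambda$ and $\Delta I_0^2\leq2\Lambda$, which completes the proof.\qed

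\end{document}
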